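\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite,tikz}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Energy, Latency, and Reliability Tradeoff for
Fully-Parallel Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the Blake--Kschischang lower bounds
for fully-parallel decoders in the Thompson model. Suppose that a circuit of
occupied area $A$ takes $T$ clock cycles to decode $k$ bits from $n$ uses of a
binary erasure channel with erasure probability $\epsilon\in(0,1)$, with block
error probability below $\delta\le\epsilon^{2}/4$. It is shown that
$AT^{2}\ge k^{2}\ell/(128n)$ and $AT\ge k\sqrt{\ell/128}$, where
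$\ell=\ln\delta/\ln\epsilon$. The proof cuts the layout into strips and counts
the wires cut. It needs neither Thompson's bisection theorem nor nested
bisections. The same argument applies to fully-parallel encoders and, with
different exponents, to decoders on a three-dimensional grid.
\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{uilding} on \cite{ElGamal,GGS,BK15}, Blake and Kschischang
\cite{BK} used Thompson's circuit model \cite{Thompson} to relate the
reliability of a decoder to its area $A$, its number of clock cycles $T$, and
its energy $E=AT$. Their main theorem concerns the following objects.

\begin{defn}
An \emph{$f(n)$-decoding scheme} is a family of codes and decoding circuits,
with block lengths $n\to\infty$ and $k=k(n)$ message bits, whose block error
probability is eventually below $f(n)$.
\end{defn}

Consider a fully-parallel $f(n)$-decoding scheme for the binary erasure channel
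with erasure probability $\epsilon\in(0,1)$. Theorem~1 of \cite{BK} states
that, if $f(n)$ decreases monotonically to $0$ and $-\ln f(n)=o(n)$, then for
large $n$
\begin{equation}
AT^{2}\ge c\,\frac{k^{2}}{n}\,\frac{\ln f(n)}{\ln\epsilon}
\qquad\text{and}\qquad
E\ge k\sqrt{c\,\frac{\ln f(n)}{\ln\epsilon}},
\label{eq:target}
\end{equation}
where $c=(\sqrt{2}-1)^{2}\ln(2)/512\approx1/4305$. (The constants $c_{4}$ and
$c_{3}$ of \cite{BK} are $c$ and $\sqrt{c}$.)

We give a simpler proof of this theorem. Like the earlier proof, it rests on
the fact that a part of the circuit with few inputs may have all of them
erased, and so must import as many bits as it outputs. The difficulty is to
divide the circuit into such parts while cutting few wires. The earlier proof
bisects the \emph{outputs} recursively, applies Thompson's theorem at every
level, and then searches for a part with few inputs. We instead slice the
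layout into strips and break each strip after every $m$th \emph{input}. Every
part then has few inputs, and the cut wires can be counted directly. The result
is (\ref{eq:target}) with $c=1/128$, for any $k(n)$, and with $f(n)\to0$ as the
only condition on $f$.

Section~\ref{sec:prior} compares this argument with earlier ones.
Section~\ref{sec:thompson} contains the entire proof, which relies on no outside
result. Sections~\ref{sec:3d} and~\ref{sec:enc} reuse it for three-dimensional
circuits and for encoders. Sections~\ref{sec:limits} and~\ref{sec:future}
describe what it leaves uncovered.

\emph{Notation:} The symbols $O$, $o$ and $\Omega$ have their usual meanings as
$n\to\infty$ with $\epsilon$ fixed. We write $\lceil x\rceil$ for the least
integer that is at least $x$.

\section{Prior Related Work: Lower Bounds by Dividing a Circuit}
\label{sec:prior}

Area-time lower bounds for coding circuits go back to El Gamal, Greene and Pang
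\cite{ElGamal}. As we recall it, their argument already divides the chip into
many blocks, and we claim no priority for that idea. They measure area by the
enclosing rectangle (see \cite[Sec.~II]{BK}). This can be far larger than the
occupied area that appears in (\ref{eq:target}).

For occupied area, the proofs known to us \cite{GGS,BK15,BK} use the nested
bisections of Grover, Goldsmith and Sahai \cite{GGS}. Written out in full, the
proof in \cite{BK} has four ingredients:
\begin{enumerate}
\item Thompson's theorem that minimum bisection width $\omega$ forces area at
least $\omega^{2}/4$;
\item a lemma of \cite{GGS}, which applies that theorem to every subcircuit in
$r$ levels of minimum bisections and optimizes over the resulting widths;
\item two averaging arguments, which find one subcircuit that has both little
communication and few inputs;
\item an erasure argument, applied to that subcircuit.
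\end{enumerate}
We keep the fourth ingredient, which comes from \cite{GGS,BK15}, and prove it
as Lemma~\ref{lem:erasure}. The first three are replaced by the single count in
Lemma~\ref{lem:strips}.

Grover \cite{Grover} avoids bisections in the related information-friction
model, using a randomly shifted stencil of inner and outer squares with
concentric cuts between them. This gives an energy bound of the same order as
in (\ref{eq:target}), but not the bound on $AT^{2}$, from which the latency
tradeoff comes. Indeed, substituting the energy bound into $AT^{2}=E^{2}/A$
leaves $A$ in the denominator where $n$ is required. Blake \cite{Blake26} has
recently given decoders that meet the energy and latency bounds up to
polylogarithmic factors, for a suitable binary symmetric channel.

The devices in Lemma~\ref{lem:strips} are known in other settings. Taking the
cheapest of $L$ offsets is the shifting technique of Hochbaum and Maass
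\cite{HM} and Baker \cite{Baker}. Filling a strip column by column is the
striping method for partitioning grids \cite{CM,Hettle}. Bilardi and Preparata
\cite{BP} obtain VLSI lower bounds from square tessellations. For quantum error
correction, Baspin, Fawzi and Shayeghi \cite{BFS} and Chu \cite{Chu} sum a
bound over a partition into correctable blocks, and Chu forms the blocks by
counting data qubits in a row-by-row scan. Our contribution is to observe that
shifting and striping together do all the geometric work in
(\ref{eq:target}).

\section{Thompson Model}
\label{sec:thompson}

\subsection{Circuit Model}

We use the model of \cite{BK}, which is set out in \cite{BK15}, with unit wire
width and unit technology constant.
\begin{itemize}
\item A circuit has finitely many \emph{nodes}, placed at distinct points of
the grid $\mathbb{Z}^{2}$. A \emph{wire} is a grid path joining two nodes.
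Wires may cross, but no grid edge belongs to two wires. Wire junctions count as
nodes.
\item A computation lasts a fixed number $T$ of clock cycles. In each cycle,
each wire carries one bit in each direction.
\item Whatever a node sends or outputs is a function of its own input (if it
has one), the bits it has received so far, and its own random coins.
\item The \emph{area} $A$ is the number of grid points occupied by nodes or
wires. The \emph{energy} is $E=AT$.
\end{itemize}

\subsection{Definitions and Lemmas}

A uniformly distributed $k$-bit message is encoded, by an arbitrary code, into
$n$ bits. Each of these is erased independently with probability
$\epsilon\in(0,1)$. The message, the erasure pattern and the coins are
independent.

\begin{defn}
A \emph{fully-parallel $(n,k)$-decoder} is a circuit with $n$ distinct input
nodes, one for each received symbol, and $k$ output nodes, one for the estimate
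of each message bit. A node may serve as both an input and an output. The
\emph{block error probability} $P_{\mathrm{e}}$ is the probability that some
estimate is wrong.
\end{defn}

\begin{defn}
A \emph{subcircuit} is any set $S$ of nodes. We write $n_{S}$ and $k_{S}$ for
its numbers of input and output nodes, and $w_{S}$ for the number of wires with
exactly one end in $S$.
\end{defn}

Both lemmas below concern an arbitrary fully-parallel $(n,k)$-decoder.

\begin{lem}
\label{lem:erasure}
If $P_{\mathrm{e}}<\frac{1}{2}\epsilon^{n_{S}}$, then $k_{S}\le Tw_{S}$.
\end{lem}
\begin{IEEEproof}
Suppose that $k_{S}>Tw_{S}$. Fix the coins, and fix an erasure pattern that
erases every input of $S$. The outputs of $S$ are now determined by the
$Tw_{S}$ bits that enter $S$, so, as the message varies, they form at most
$2^{Tw_{S}}$ different strings. The $k_{S}$ message bits that $S$ must
reproduce are still uniform, so they form one of these strings with probability
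at most $2^{Tw_{S}-k_{S}}\le\frac{1}{2}$. Such erasure patterns have total
probability $\epsilon^{n_{S}}$, and therefore
$P_{\mathrm{e}}\ge\frac{1}{2}\epsilon^{n_{S}}$.
\end{IEEEproof}

\begin{lem}
\label{lem:strips}
For all integers $m,L\ge1$, the nodes can be partitioned into subcircuits with
at most $m$ inputs each, so that the number of wires joining different
subcircuits is at most
\[
\frac{A}{L}+(L+1)\frac{n}{m}.
\]
\end{lem}
\begin{IEEEproof}
At most $A$ vertical grid edges carry a wire, since their lower endpoints are
distinct occupied points. Group all vertical grid edges by height modulo $L$.
In some group, at most $A/L$ edges carry a wire. Cut the edges of that group.
This slices the grid into horizontal strips of $L$ rows.

Read the points of each strip column by column from left to right, going upward
within each column. Break the strip just after its $m$th, $2m$th, \ldots\ input
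node (Fig.~\ref{fig:strip}). Each piece contains at most $m$ inputs, and all
the strips together have at most $n/m$ breaks. A break cuts at most $L+1$ edges
of its strip: one horizontal edge in each row, and the vertical edge just above
that input node.

Take the nodes in each piece as a subcircuit. A wire joining different
subcircuits must use a cut edge, and no two wires share an edge.
\end{IEEEproof}

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.65]
\draw[gray!60] (-0.7,-0.9) grid (9.7,3.9);
\draw[thick] (-0.7,-0.5)--(9.7,-0.5);
\draw[thick] (-0.7,3.5)--(9.7,3.5);
\foreach \x/\y in {0/2,1/0,2/1,4/3,5/0,7/2,9/1}
  \fill (\x,\y) circle (0.15);
\draw[very thick,dashed] (2.5,-0.5)--(2.5,1.5)--(1.5,1.5)--(1.5,3.5);
\draw[very thick,dashed] (7.5,-0.5)--(7.5,2.5)--(6.5,2.5)--(6.5,3.5);
\end{tikzpicture}
\caption{One strip, with $L=4$ and $m=3$. The dots are input nodes. Each dashed
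break crosses $L+1=5$ grid edges.}
\label{fig:strip}
\end{figure}

\subsection{Main Lower Bound Results}

The theorem follows by summing Lemma~\ref{lem:erasure} over the partition of
Lemma~\ref{lem:strips}.

\begin{thm}
\label{thm:main}
Suppose that a fully-parallel $(n,k)$-decoder for the binary erasure channel
with erasure probability $\epsilon\in(0,1)$ has
$P_{\mathrm{e}}<\delta\le\epsilon^{2}/4$. Let $\ell=\ln\delta/\ln\epsilon$.
Then
\begin{equation}
AT^{2}\ge\frac{k^{2}\ell}{128\,n}
\qquad\text{and}\qquad
E\ge k\sqrt{\frac{\ell}{128}}.
\label{eq:main}
\end{equation}
In particular, every fully-parallel $f(n)$-decoding scheme for this channel
with $f(n)\to0$ satisfies (\ref{eq:target}) with $c=1/128$ for all
sufficiently large $n$.
\end{thm}
\begin{IEEEproof}
Let $m=\lceil\ell/2\rceil$. Since
$\sqrt{\delta}=\epsilon^{\ell/2}$ and $\sqrt{\delta}\le\epsilon/2$,
\begin{equation}
P_{\mathrm{e}}<\delta\le\tfrac{1}{2}\epsilon^{\ell/2+1}
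\le\tfrac{1}{2}\epsilon^{m}.
\label{eq:m}
\end{equation}
Thus Lemma~\ref{lem:erasure} applies to every subcircuit given by
Lemma~\ref{lem:strips}. Each wire has two ends, so for every integer $L\ge1$,
\[
k=\sum_{S}k_{S}\le T\sum_{S}w_{S}
\le2T\left(\frac{A}{L}+(L+1)\frac{n}{m}\right).
\]
Put $x=\sqrt{Am/n}$ and $L=\lceil x\rceil$. The input nodes occupy distinct
points, so $A\ge n$. Hence $x\ge1$ and $L+1\le3x$, which gives
\[
k\le2T\left(\frac{A}{x}+\frac{3xn}{m}\right)=8T\sqrt{\frac{An}{m}}.
\]
Squaring and using $m\ge\ell/2$ proves the first bound in (\ref{eq:main}). The
second follows because $E^{2}=A\cdot AT^{2}\ge n\cdot AT^{2}$. For a scheme,
take $\delta=f(n)$, which is at most $\epsilon^{2}/4$ for large $n$.
\end{IEEEproof}

Since $(\sqrt{2}-1)^{2}\ln(2)/512<1/128$, Theorem~\ref{thm:main} contains both
inequalities of \cite[Theorem~1]{BK}, with their stated constants.

\begin{rem}
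We used only two facts about area: $A\ge n$, and at most $A$ vertical edges
carry a wire. Both also hold if $A$ is taken to be the area covered by
unit-width wires and unit-square nodes. The layout may have any shape and need
not be connected.
\end{rem}

The latency tradeoff of \cite{BK} is an immediate consequence. Exponentially
small error probability needs no separate treatment.

\begin{cor}
Every fully-parallel $f(n)$-decoding scheme for the binary erasure channel with
$f(n)\to0$ and $k=\Omega(n)$ has
\[
E=\Omega\bigl(n\sqrt{-\ln f(n)}\bigr)
\qquad\text{and}\qquad
ET=\Omega\bigl(-n\ln f(n)\bigr).
\]
If its energy is $O(n\sqrt{-\ln f(n)})$, then $T=\Omega(\sqrt{-\ln f(n)})$. For
a constant $a>0$, the energy is $\Omega(n^{3/2})$ when $f(n)=e^{-an}$, and
$\Omega(n\sqrt{\ln n})$ when $f(n)=n^{-a}$.
\end{cor}
\begin{IEEEproof}
Substitute $k=\Omega(n)$ and $ET=AT^{2}$ into Theorem~\ref{thm:main}.
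\end{IEEEproof}

\section{Three-Dimensional Circuits}
\label{sec:3d}

A three-dimensional energy bound is proved in \cite{BK} for the
information-friction model, and Blake \cite{Blake26} notes that it has no
accompanying bound on time. Our argument gives both kinds of bound in the
following grid model. Keep the rules of Section~\ref{sec:thompson}, replace
$\mathbb{Z}^{2}$ by $\mathbb{Z}^{3}$, let $V$ be the number of occupied points,
and set $E=VT$.

\begin{thm}
\label{thm:3d}
A fully-parallel decoder on $\mathbb{Z}^{3}$ that meets the channel and error
hypotheses of Theorem~\ref{thm:main} has
\[
V^{2}T^{3}\ge\frac{k^{3}\ell}{23^{3}\,n}
\qquad\text{and}\qquad
E\ge\frac{k\,\ell^{1/3}}{23}.
\]
Consequently, a family of such decoders with $k=\Omega(n)$ and
$E=O(n\ell^{1/3})$ has $T=\Omega(\ell^{1/3})$.
\end{thm}
\begin{IEEEproof}
Let $m=\lceil\ell/2\rceil$, so that (\ref{eq:m}) holds. In each of the second
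and third coordinate directions, cut the cheapest group of edges modulo $L$, as
in Lemma~\ref{lem:strips}. This cuts at most $2V/L$ edges that carry wires, and
leaves beams of cross-section $L\times L$. Read each beam in lexicographic
order and break it after every $m$th input. A break cuts at most $L^{2}$, $L$
and $1$ edges in the first, second and third directions, respectively.

Put $x=(Vm/n)^{1/3}\ge1$ and $L=\lceil x\rceil\le2x$, so that
$L^{2}+L+1\le7x^{2}$. Lemma~\ref{lem:erasure} uses no geometry, and summing it
over the pieces gives
\[
k\le2T\left(\frac{2V}{x}+\frac{7x^{2}n}{m}\right)=\frac{18\,TV}{x}.
\]
Cubing, with $m\ge\ell/2$ and $2\cdot18^{3}<23^{3}$, proves the first bound.
Multiplying that bound by $V\ge n$ proves the second. The last claim follows
from $E^{2}T=V^{2}T^{3}$.
\end{IEEEproof}

\section{Encoder Lower Bounds}
\label{sec:enc}

A \emph{fully-parallel encoder} has one input node for each of the $k$ message
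bits and $n$ distinct output nodes for the code bits. The passage from decoders
to encoders follows the idea of \cite{GGS,Grover} that is outlined in
\cite{BK}.

\begin{thm}
Suppose that a fully-parallel encoder on $\mathbb{Z}^{2}$, used with any
decoding rule on the binary erasure channel, achieves
$P_{\mathrm{e}}<\delta\le\epsilon^{2}/4$. Then the encoder satisfies
(\ref{eq:main}).
\end{thm}
\begin{IEEEproof}
Now let $k_{S}$ count the message bits of $S$, and $n_{S}$ its code bits. Fix
the coins of the encoder and decoder, the message bits outside $S$, and an
erasure pattern that erases all code bits of $S$. The received word, and hence
the decoder's estimate, is determined by the $Tw_{S}$ bits that leave $S$. So at
most $2^{Tw_{S}}$ of the $2^{k_{S}}$ remaining, equally likely messages are
decoded correctly. If $k_{S}>Tw_{S}$, this gives
$P_{\mathrm{e}}\ge\frac{1}{2}\epsilon^{n_{S}}$, so Lemma~\ref{lem:erasure} holds
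for encoders. The proofs of Lemma~\ref{lem:strips} and Theorem~\ref{thm:main}
then apply unchanged, with the $n$ code-bit nodes in place of the input nodes.
\end{IEEEproof}

\section{Limitations of Results}
\label{sec:limits}

As in \cite[Theorem~1]{BK}, the circuits are fully parallel and run for a fixed
number of cycles. The separate theorems of \cite{BK} on serial circuits and on
information friction are not reproved here. The formulas $E=AT$ and $E=VT$
charge the whole circuit in every cycle. In particular, Theorem~\ref{thm:3d}
does not bound the energy of circuits in which a vanishing fraction of the
wires switch, which the model of \cite{Blake26} permits. Our constants were
chosen to keep the arithmetic short and have not been optimized.

\section{Future Work}
\label{sec:future}

For partly serial decoders with a growing number of output nodes, \cite{BK}
combines nested bisections with a division of time into epochs. Under an
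output-regularity assumption, this gives energy
$\Omega(n(-\ln f(n))^{1/5})$. It would be interesting to know whether cutting
space and time together, in the manner of Lemma~\ref{lem:strips}, improves the
exponent or removes the assumption.

\end{document}
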